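# Quantum Query Algorithms for Estimating the Gaussian Mean of an Implicit Function That Is Analytic in a Wide Tube

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized trace estimators approximate the Gaussian mean of a quadratic form by sampling it. We study this task for any function $F$ on $\mathbb R^n$ that extends holomorphically to the tube $|\mathrm{Im}\,z|<\rho\sqrt n$ and grows at most exponentially on the scale $\sqrt n$. Here $\rho>0$ is fixed and the additive error $\epsilon$ is at least $n^{-O(1)}$. Sampling needs $O(1+1/(n\epsilon^2))$ evaluations of $F$, and quantum amplitude estimation needs $O(1+1/(\sqrt n\,\epsilon))$. We give a quantum estimator that needs $O(1+1/(n\epsilon))$ evaluations, up to a power of $\log n$. For oracles of polylogarithmic word length, this rate and the classical rate are both optimal up to such powers. At $\epsilon=1/n$ the gap between them is exponential.

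We apply the estimator to normalizing constants of well-conditioned log-concave densities whose potentials have a known minimizer and a bounded Hessian in the same tube. Relative error $\epsilon$ costs $\epsilon^{-1}\mathrm{polylog}(n)$ quantum evaluations of the potential and its gradient. Classical algorithms need $\Omega(n)$. All our bounds count queries, not gates.

## 1. Introduction

If $g$ is a standard Gaussian vector, then $\mathrm{trace}(A)/n$ is the mean of $g^TAg/n$. Avron and Toledo [3] bounded the number of evaluations of the quadratic form that a sample average needs. They concluded that the factor $\epsilon^{-2}$ puts high accuracy out of reach, and they noted that many other Monte-Carlo methods share this factor.

High dimension does help such methods. When $\|A\|_{\rm op}\le1$, a single sample has error $O(n^{-1/2})$, and the same holds for any function that varies only on the length scale $\sqrt n$. Going below $n^{-1/2}$ is the expensive part. The standard quantum approach lowers its cost by a square root, which is optimal for general random variables [20].

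We show that for analytic integrands a quantum algorithm reaches error $1/n$ with polylogarithmically many evaluations. In terms of the variance bound $\sigma^2\asymp1/n$, sampling costs $\sigma^2/\epsilon^2$, amplitude estimation costs $\sigma/\epsilon$, and the new estimator costs about $\sigma^2/\epsilon$. The integrand need not be quadratic, polynomial, convex or separable.

There are three contributions. In each, the relative tube width $\rho$ is fixed and $\epsilon\ge n^{-K}$ for an arbitrary fixed $K$.

1. We estimate the Gaussian mean of any *admissible* function (Definition 2) to error $\epsilon$ with $O((1+1/(n\epsilon))\log^Cn)$ quantum evaluations, where $C$ depends only on $\rho$ (Theorem 11).
2. We prove that with $b$-bit words, quantum algorithms need $\Omega(1/(bn\epsilon))$ evaluations and classical ones need $\Omega(1/(bn\epsilon^2))$ (Theorem 12).
3. We estimate $\int e^{-V}$ to relative error $\epsilon$ with $O(\epsilon^{-1}\log^Cn)$ quantum evaluations of $V$ and $\nabla V$. The potential must be strongly convex with a known minimizer, and holomorphic with bounded Hessian in the tube. Here $C$ also depends on the Hessian bound (Theorem 13).

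## 2. Monte-Carlo Averaging and Related Work

For traces, the bounds of [3] were followed by lower bounds for quadratic-form queries [22]. Meyer, Musco, Musco and Woodruff [18] obtained a better rate for positive semi-definite matrices from matrix-vector products. They also proved a lower bound by reduction from the Gap-Hamming problem, and Section 7 adapts that idea.

A quantum computer can estimate a mean with $O(\sigma/\epsilon)$ evaluations [19, 16]. For integration over Hölder classes, the gain over randomized algorithms is again quadratic [21]. Jordan [14] showed that one evaluation in superposition can reveal a whole gradient. We also write function values into phases, but we arrange for all the information about derivatives to cancel.

Work on quantum matrix-vector queries has produced linear lower bounds for the trace over finite fields [8], and for determinant problems over the reals [2, 7]. Those problems do not have the norm and accuracy promises that we use.

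For normalizing constants of smooth, well-conditioned log-concave densities, Ge, Lee and Lu [11] proved a classical lower bound that is nearly linear in $n$. Childs et al. [9] gave a quantum algorithm with $\tilde O(n^{3/2}/\epsilon)$ queries. Neither result assumes analyticity. We assume it, and we remove the polynomial dependence on $n$.

Our method has its roots in physics. A slowly switched interaction returns the ground state to itself with a phase [12], and the logarithm of the return amplitude is a sum over connected diagrams. We control that sum with the forest formula of Brydges and Kennedy [4] and of Abdesselam and Rivasseau [1]. The main work is to show that polylogarithmically many discrete steps suffice, even though the interaction has size $n$.

## 3. Integrands, Oracles and the Sweep

We write $|\cdot|$ for the Euclidean norm, $g$ for a standard Gaussian vector in $\mathbb R^D$, and $\mu(F)=\mathrm E\,F(g)$. Section 8 requires non-Euclidean norms, so we let $n$ be an effective dimension.

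**Definition 1.** A norm $\|\cdot\|$ on $\mathbb R^D$ is *$n$-regular* if $\mathrm E\|g\|\le1$ and $n^{-1}|x|\le\|x\|\le n^{-1/2}|x|$ for all $x$. The *Euclidean case* is $D=n$ and $\|x\|=|x|/\sqrt n$.

The lower inequality serves only to bound word lengths; it implies $D=O(n^2)$. We extend the norm to $\mathbb C^D$ by $\|z\|=\max_\varphi\|\mathrm{Re}(e^{i\varphi}z)\|$, which still satisfies $\|z\|\le|z|/\sqrt n$. For $n\ge2$ and $u\ge0$, Gaussian concentration and integration of the tail give

$$\Pr(\|g\|\ge1+u)\le e^{-nu^2/2},\qquad (\mathrm E\|g\|^n)^{1/n}\le2. \tag{3.1}$$

**Definition 2.** A function $F:\mathbb R^D\to\mathbb R$ is *$\rho$-admissible* if it extends holomorphically to $\{z:\|\mathrm{Im}\,z\|<\rho\}$ and satisfies $|F(z)|\le e^{\|z\|}$ there.

In the Euclidean case, $x^TAx/n$ is admissible up to a constant factor when $\|A\|_{\rm op}\le1$. So is $T(x,\dots,x)/n^{k/2}$, for any $k$-linear form $T$ of norm at most one and fixed order $k$. Every mixture of functions $\cos(v^Tx/\sqrt n+c)$ with $|v|\le1$ is admissible. The condition is a real restriction: it excludes $n^{-1}\sum_ix_i^4$, which is too large along the axes.

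**Definition 3.** An *oracle of word length $b$* accepts a point $x\in2^{-b}\mathbb Z^D\cap[-2^b,2^b]^D$. It returns a fixed multiple of $2^{-b}$ within $2^{-b}$ of $F(x)$, clipped to $[-2^b,2^b]$. A quantum query adds this value bitwise into a register. An algorithm is an *$\epsilon$-approximator* if, for every admissible $F$ and every such oracle, its output is within $\epsilon$ of $\mu(F)$ with probability at least $2/3$.

The median of $O(\log(1/\delta))$ runs fails with probability at most $\delta$. Operations that do not involve the oracle are free. We use an infinite-dimensional workspace for convenience. Since the query alphabet is finite, the states reachable in finitely many steps span a finite-dimensional space, so this does not strengthen the model.

The building block of the estimator is a sequence of weak phases whose strength rises and falls smoothly. Fix an integer $d\ge2$ and put

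$$\alpha=\frac1{2d^2},\qquad M=16d^3,\qquad m=d^2(M-1),\qquad h(u)=\int_1^2e^{-i\omega|u|}\,d\omega .$$

Let $(w_t)$ be the distribution of a sum of $d^2$ independent uniform elements of $\{0,\dots,M-1\}$. It is supported on $\{0,\dots,m\}$. By Carathéodory's theorem there are frequencies $\omega_1,\dots,\omega_J\in[\alpha,2\alpha]$ and probabilities $\nu_1,\dots,\nu_J$ such that

$$\sum_j\nu_je^{-i\omega_jt}=h(\alpha t),\qquad t=0,\dots,m. \tag{3.2}$$

The workspace is the complex $L^2$ space of $J$ independent standard Gaussian vectors $y_1,\dots,y_J\in\mathbb R^D$. Its norm is $\|\cdot\|_2$, and $\psi_0$ is the constant function $1$.

Let $H$ be the oscillator Hamiltonian with frequencies $\omega_j$. Its eigenvectors are the products of Hermite polynomials, and a product of degree $k_j$ in each $y_j$ has eigenvalue $\sum_j\omega_jk_j$. Let $X_0$ be multiplication by the standard Gaussian vector $\sum_j\sqrt{\nu_j}\,y_j$, and let $X_t=e^{iHt}X_0e^{-iHt}$.

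**Definition 4.** The *sweep* of a real function $G$ at strength $\theta$ is the unitary
$$U_G(\theta)=e^{i\theta nw_mG(X_m)}\cdots e^{i\theta nw_1G(X_1)}e^{i\theta nw_0G(X_0)} .$$

Each factor is a phase proportional to $G$, conjugated by a unitary that does not depend on $G$.

## 4. Comparing the Cost of Estimators

For admissible $F$, Cauchy's estimate gives $|\nabla F(x)|\le e^{\|x\|+\rho}/(\rho\sqrt n)$. The Gaussian Poincaré inequality then gives $\mathrm{Var}\,F(g)=O(1/n)$. This accounts for the first two rows of Table 1.

| Estimator | Queries for error $\epsilon$ | At $\epsilon=1/n$ |
|---|---|---|
| Sample average | $O(1+1/(n\epsilon^2))$ | $O(n)$ |
| Quantum mean estimation [16] | $O(1+1/(\sqrt n\,\epsilon))$ | $O(\sqrt n)$ |
| Sweeps (Theorem 11) | $O((1+1/(n\epsilon))\log^Cn)$ | $O(\log^Cn)$ |
| Any classical algorithm (Theorem 12) | $\Omega(1/(bn\epsilon^2))$ | $\Omega(n/b)$ |
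| Any quantum algorithm (Theorem 12) | $\Omega(1/(bn\epsilon))$ | – |

*Table 1. Admissible integrands in the Euclidean case, with $\rho$ and $K$ fixed and $n^{-K}\le\epsilon\le1/2$. The upper bounds need only $b=O(\log n)$.*

Two facts explain the third row. First, because the weights $w_t$ are smooth, the first $d$ terms in the power series of a sweep almost do not excite the oscillators. Second, although the $r$th term of that series can have size $n^r/r!$, the $r$th term in the *logarithm* of the return amplitude has size only $n\cdot O(1)^r$. Hence $d=O(\log n)$ orders of cancellation are enough.

## 5. Analysis of a Single Sweep

The function $h$ is even and absolutely continuous, and $h,h'\in L^2(\mathbb R)$. It therefore has an integrable Fourier transform:
$$h(u)=\int\cos(u\xi)\,\hat h(\xi)\,d\xi,\qquad 1\le\Lambda:=\int|\hat h|<\infty .$$
Define the absolute constants $R=8\sqrt\Lambda+2\ge10$ and $B=32e^2$.

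Throughout this section the norm is $n$-regular, $n$ is large, and $3\log_2n\le d\le\sqrt{n/8}$. We put
$$q=\lfloor n/d\rfloor\ge d,\qquad \theta_0=\frac1{4e^2Bd}.$$

The function $F$ is holomorphic on the ball $\|z\|<R$, bounded by $1$ there, and real at real points. Let $E=\{x\in\mathbb R^D:\|x\|>5\}$, and let $\tilde F$ equal $F$ off $E$ and zero on $E$. Let $P$ be the Taylor polynomial of $F$ of degree $d$ at the origin. By Cauchy's estimate its homogeneous part of degree $k$ is bounded by $(\|z\|/R)^k$. Thus

$$|P(z)|\le\sum_{k=0}^d(\|z\|/R)^k\ \text{ on }\mathbb C^D,\qquad |P|\le2\ \text{ and }\ |P-F|\le2^{-d}\ \text{ on }\mathbb R^D\setminus E. \tag{5.1}$$

The formal expansion of the sweep of $P$ is $U_P(\theta)\psi_0=\sum_r(i\theta)^r\psi_r$, where

$$\psi_r=\frac{n^r}{r!}\sum_{\mathbf t\in\mathbb Z^r}w_{t_1}\cdots w_{t_r}\,\phi(\mathbf t). \tag{5.2}$$

Here $\phi(\mathbf t)$ is the result of applying $P(X_{t_1}),\dots,P(X_{t_r})$ to $\psi_0$, earliest time first. It is a polynomial of degree at most $rd$. The series need not converge, so we begin by bounding a remainder.

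**Lemma 5.** *For every $t$ and every polynomial $\psi$ of degree at most $n$,*
$$\|1_E(X_t)\psi\|_2\le e^{-n}\|\psi\|_2,\qquad\|P(X_t)\psi\|_2\le3\|\psi\|_2 .$$
*For real $\theta$ with $|\theta|\le\theta_0$,*
$$\Big\|U_P(\theta)\psi_0-\sum_{r\le q}(i\theta)^r\psi_r\Big\|_2\le e^{-q}.$$
*The same remainder bound holds for every initial segment of the sweep.*

*Proof.* The unitary $e^{iHt}$ preserves degrees, so we may take $t=0$. Gaussian hypercontractivity [13, Chapter 5] gives $\|\psi\|_4\le3^{n/2}\|\psi\|_2$. Hence
$$\|G(X_0)\psi\|_2\le3^{n/2}\|G(g)\|_4\|\psi\|_2$$
for any $G$. By (3.1) and (5.1), $\Pr(g\in E)\le e^{-8n}$ and $\|P(g)\|_8\le2$. Therefore $\|1_E(g)\|_4\le e^{-2n}$ and $\|(P1_E)(g)\|_4\le2e^{-n}$. Together with $|P|\le2$ off $E$, these prove the first two claims.

For the remainder, expand the factors of the sweep in the order in which they act. On a term that already has order $a$, expand the next factor through order $q-a$. For real $y$, the error in a Taylor polynomial of $e^{iy}$ is at most the modulus of the first omitted term. By the spectral theorem, the same holds in norm for each factor. The later factors are unitary and do not enlarge this error.

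Each omitted term corresponds to a different multi-index of total order $q+1$. Since $qd\le n$, the bound on $P(X_t)$ applies to all of its factors. The total error is at most
$$\sum_{k_0+\dots+k_m=q+1}\ \prod_t\frac{(3n|\theta|w_t)^{k_t}}{k_t!}=\frac{(3n|\theta|)^{q+1}}{(q+1)!}\le(3ed|\theta|)^{q+1}\le e^{-q}.\qquad\square$$

Next we show that the low-order terms are almost parallel to $\psi_0$. The superscript $\perp$ denotes the component orthogonal to $\psi_0$.

**Lemma 6.** *For $1\le r\le d$ we have $\|\psi_r^\perp\|_2\le2^{-d}$.*

*Proof.* Put $W(\mathbf t)=\prod_aw_{t_a}$ and $\Psi=\sum_{\mathbf t}W(\mathbf t)\phi(\mathbf t)$. Adding one to every time multiplies $\phi(\mathbf t)$ by $e^{iH}$. If $S_a$ replaces the argument $t_a$ by $t_a-1$, it follows that
$$(e^{iH}-1)^{d^2}\Psi=\sum_{\mathbf t}\big((S_1\cdots S_r-1)^{d^2}W\big)(\mathbf t)\,\phi(\mathbf t).$$

The sequence $w$ is a convolution of $d^2$ uniform distributions. Its $k$th difference therefore has $\ell_1$ norm at most $(2/M)^k$ for $k\le d^2$. Writing
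$$S_1\cdots S_r-1=\sum_aS_1\cdots S_{a-1}(S_a-1),$$
we see that the coefficients on the right have $\ell_1$ norm at most $(2r/M)^{d^2}$. Lemma 5 gives $\|\phi(\mathbf t)\|_2\le3^r$.

The vector $\Psi^\perp$ contains only Hermite degrees from $1$ to $rd\le d^2$. On these, the eigenvalues $\lambda$ of $H$ lie in $[\alpha,1]$, so $|e^{i\lambda}-1|\ge\alpha/2$. We conclude that
$$\|\psi_r^\perp\|_2\le(3n)^r\Big(\frac{4r}{\alpha M}\Big)^{d^2}\le(3n)^d2^{-d^2}\le2^{-d}.\qquad\square$$

Define coefficients $c_r$ by the formal identity
$$\mathcal A(\theta):=\sum_{r\ge0}(i\theta)^r\langle\psi_0,\psi_r\rangle=\exp\Big(\sum_{r\ge1}c_r\theta^r\Big).$$

To bound them we use the connected form of the forest formula [1, 4]. Let $Y_1,\dots,Y_r$ be complex polynomials in a standard real Gaussian vector. Their joint cumulant is

$$\sum_T\int_{[0,1]^T}\mathrm E\Big[\prod_{\{a,a'\}\in T}(\nabla_a\cdot\nabla_{a'})\prod_{a=1}^rY_a(\xi_a)\Big]\,du. \tag{5.3}$$

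The sum runs over trees on $\{1,\dots,r\}$, and $\nabla_a$ differentiates in $\xi_a$. The $\xi_a$ are jointly Gaussian and individually standard. The cross-covariance of $\xi_a$ and $\xi_{a'}$ is the identity times the least value of $u$ on the path joining them.

**Lemma 7.** *We have $c_1=in\mu(P)$, and $|c_r|\le nB^r$ for $1\le r\le q$.*

*Proof.* We first express $\mathcal A$ through an ordinary random variable. With independent real white noises $\mathcal W_1,\mathcal W_2$, form the scalar process
$$\int\sqrt{\hat h(\xi)}\,\big(\cos(\alpha t\xi)\,d\mathcal W_1(\xi)+\sin(\alpha t\xi)\,d\mathcal W_2(\xi)\big),\qquad t=0,\dots,m .$$
Let the coordinates of $\zeta_t\in\mathbb C^D$ be independent copies of it. The family $(\zeta_t)$ is a linear image of a finite standard real Gaussian vector. Without complex conjugation,
$$\mathrm E\,\zeta_t\zeta_s^T=h(\alpha(t-s))I .$$
The real and imaginary parts of $\zeta_t$ are each a standard Gaussian vector times a factor of at most $\sqrt\Lambda$. By (3.1), $(\mathrm E\|\zeta_t\|^n)^{1/n}\le4\sqrt\Lambda$.

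The coordinates of $X_t$ are linear in creation and annihilation operators. For $0\le s\le t\le m$, (3.2) gives
$$\langle\psi_0,X_{t,j}X_{s,j'}\psi_0\rangle=\delta_{jj'}h(\alpha(t-s)).$$
Wick's theorem expresses both operator moments and Gaussian moments as sums over pairings. Since the pair values agree,
$$\langle\psi_0,\phi(\mathbf t)\rangle=\mathrm E\prod_aP(\zeta_{t_a})\qquad\text{for }\mathbf t\in\{0,\dots,m\}^r .$$

By (5.2), $r!\,c_r/i^r$ is the $r$th cumulant of $n\sum_tw_tP(\zeta_t)$. Because $h(0)=1$, the first cumulant is $n\mu(P)$, of modulus at most $2n$. For $r\ge2$, multilinearity and $\sum_tw_t=1$ reduce our task to bounding the joint cumulant of $nP(\zeta_{t_1}),\dots,nP(\zeta_{t_r})$.

Apply (5.3). By the chain rule, each edge contracts one derivative of $P$ at each of its ends and contributes a value of $h$, of modulus at most one. A contraction of tensors along a tree is bounded by the product of their norms as complex multilinear forms. To see this, absorb the leaves one at a time.

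Put $P^*(z)=\max_{\|v\|\le1}|P(z+v)|$. For Euclidean unit vectors $v_1,\dots,v_k$, Cauchy's estimate on a polydisc of radius $\sqrt n/k$ gives
$$|\nabla^kP(z)[v_1,\dots,v_k]|\le k^kn^{-k/2}P^*(z).$$
Since $rd\le n$, (5.1) and Minkowski's inequality give
$$\big(\mathrm E\,P^*(\zeta_t)^r\big)^{1/r}\le\sum_{k\le d}\Big(\frac{4\sqrt\Lambda+1}R\Big)^k\le2 .$$

The degrees $k_a$ of a tree sum to $2r-2$. By Hölder's inequality, the tree therefore contributes at most
$$n^r\,n^{-(r-1)}\,2^r\prod_ak_a^{k_a}=n\,2^r\prod_ak_a^{k_a}.$$
There are at most $4^r$ degree sequences, and each belongs to $(r-2)!/\prod_a(k_a-1)!$ trees. Finally, $k^k/(k-1)!\le(2e)^k$. The joint cumulant is thus at most $n\,r!\,(32e^2)^r$ in modulus. $\square$

We can now show that a sweep changes $\psi_0$ essentially only by a phase.

**Theorem 8.** *Under the assumptions of this section, there is a real polynomial $\Phi$ of degree at most $d$ such that $\Phi'(0)=n\mu(\tilde F)+O(n2^{-d})$ and, for all $\theta\in[-\theta_0,\theta_0]$,*
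$$|\Phi'(\theta)|\le4Bn,\qquad\|U_{\tilde F}(\theta)\psi_0-e^{i\Phi(\theta)}\psi_0\|_2=O(n^32^{-d/2}).$$

*Proof.* Take $\Phi(\theta)=\sum_{r\le d}(\mathrm{Im}\,c_r)\theta^r$. The two claims about $\Phi'$ follow from Lemma 7 and from $|\mu(P)-\mu(\tilde F)|\le2^{-d}+2e^{-n}$.

We first bound the real parts of the $c_r$. The operators $P(X_t)$ are symmetric, so $\sum_r(i\theta)^r\psi_r$ has squared norm $1$ as a formal series. Hence $\mathcal A\bar{\mathcal A}=1-\mathcal E$, where the bar conjugates coefficients and
$$\mathcal E(\theta)=\sum_{r,s\ge1}(-i)^ri^s\langle\psi_r^\perp,\psi_s^\perp\rangle\,\theta^{r+s}.$$
By Lemma 6, the coefficients of $\mathcal E$ through degree $d$ have $\ell_1$ norm at most $d^24^{-d}\le1/2$. This norm is submultiplicative on truncated series. Taking logarithms gives

$$\sum_{r\le d}|\mathrm{Re}\,c_r|\le d^24^{-d}. \tag{5.4}$$

Next we pass from the formal series to the true amplitude. Let $\Gamma(\theta)=\sum_{r\le q}c_r\theta^r$. The entire function $e^\Gamma$ has the same coefficients as $\mathcal A$ through order $q$. On the circle $|\theta|=e^2\theta_0$, Lemma 7 gives $|\Gamma|\le n/(2d)\le q$. By Cauchy's estimate, for $|\theta|\le\theta_0$ the terms of $e^\Gamma$ beyond order $q$ sum to at most $\sum_{r>q}e^{q-2r}\le e^{-q}$. With Lemma 5 this yields
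$$|\langle\psi_0,U_P(\theta)\psi_0\rangle-e^{\Gamma(\theta)}|\le2e^{-q}.$$

Lemma 7 and (5.4) give $|\Gamma(\theta)-i\Phi(\theta)|=O(n2^{-d})$. Since $U_P(\theta)\psi_0$ is a unit vector,
$$\|U_P(\theta)\psi_0-e^{i\Phi(\theta)}\psi_0\|_2^2\le2\,|\langle\psi_0,U_P(\theta)\psi_0\rangle-e^{i\Phi(\theta)}|=O(n2^{-d}).$$

It remains to replace $P$ by $\tilde F$, one factor at a time. By Lemma 5, the state entering any factor of $U_P(\theta)$ is within $e^{-q}$ of a polynomial of degree at most $n$. Its component on $\{X_t\in E\}$ thus has norm $O(e^{-q})$. Off $E$, the two phases differ by at most $nw_t2^{-d}$. The total change is $O(n2^{-d}+me^{-q})$, and $m=O(n^3)$. $\square$

## 6. From Sweeps to Estimates

Only the linear term of $\Phi$ is wanted. We can apply a sweep or its inverse only a whole number of times, so we need a differentiation rule with weights $\pm1$.

**Lemma 9.** *For every $\lambda\in[-1,1]$ there are $O(d^4/\theta_0)$ points $\vartheta_j\in I=[-\theta_0,\theta_0]$ and signs $\eta_j$ such that every real polynomial $\Phi$ of degree at most $d$ satisfies*
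$$\Big|\lambda\Phi'(0)-\sum_j\eta_j\Phi(\vartheta_j)\Big|\le2^{-d}\max_I|\Phi'| .$$

*Proof.* Consider a linear functional of $\Phi'$ whose norm with respect to $\max_I|\Phi'|$ is $\beta\le1$. The dual unit ball is the convex hull of the signed point evaluations. By Carathéodory's theorem, the functional equals $\sum_{j=0}^d\lambda_j\Phi'(s_j)$ with $s_j\in I$ and $\sum_j|\lambda_j|\le\beta$.

Let $Q=\lceil d^2/\theta_0\rceil$. Choose an interval $[u_j,v_j]\subset I$ of length $|\lambda_j|/Q$ that contains $s_j$, and replace the $j$th term by
$$\mathrm{sign}(\lambda_j)\,Q\,(\Phi(v_j)-\Phi(u_j)).$$
Markov's inequality for polynomials gives $\max_I|\Phi''|\le(d^2/\theta_0)\max_I|\Phi'|$. The replacement therefore errs by at most $\frac12\lambda_j^2\max_I|\Phi'|$.

We have used at most $2Q(d+1)$ signed evaluations. What remains is a linear functional of $\Phi'$ of norm at most $\beta/2$. Start from $\lambda\Phi'(0)$ and repeat $d$ times. $\square$

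**Lemma 10.** *Fix $K'>0$, let $n$ be sufficiently large, and let $|s|\le n$. There is a circuit made of fixed unitaries and $N=O(\log^{10}n)$ phases $e^{is_j\tilde F(X_0)}$, with fixed $|s_j|\le n$, that has the following property. For every $F$ as in Section 5, it maps $\psi_0$ to within $n^{-K'}$ of $e^{is\mu(\tilde F)}\psi_0$.*

*Proof.* Apply Lemma 9 with $\lambda=s/n$, and use the circuit $\prod_jU_{\tilde F}(\vartheta_j)^{\eta_j}$. It consists of $O(d^5)$ sweeps with $O(d^5)$ phases each. By Theorem 8 its error is $O(d^5n^32^{-d/2})$. Take $d$ to be a large enough multiple of $\log n$. $\square$

Lemma 10 requires analyticity on a large ball. To handle a tube of any fixed width, we split the Gaussian into a bounded number of narrower ones.

**Theorem 11.** *Fix $\rho,K>0$. Let $n$ be sufficiently large, let the norm be $n$-regular, and let $n^{-K}\le\epsilon\le1/2$. There is a quantum $\epsilon$-approximator for $\rho$-admissible functions that makes*
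$$O\Big(\Big(1+\frac1{n\epsilon}\Big)\log^Cn\Big)$$
*queries, where $C=O(1+\rho^{-2})$. Word length $O(\log n)$ suffices, and all query points satisfy $\|x\|=O(1)$. Implied constants other than the one in $C$ may depend on $\rho$ and $K$.*

*Proof.* Let $L=\lceil(R/\rho)^2\rceil$ and $\sigma=L^{-1/2}$. Define $G_0=F$ and
$$G_j(z)=\mathrm E\big[G_{j-1}(z+\sigma g)\,1_{\|g\|\le5}\big],\qquad j=1,\dots,L .$$
Each $G_j$ is holomorphic in the tube and satisfies $|G_j(z)|\le e^{\|z\|+5\sigma j}$. A sum of $L$ independent copies of $\sigma g$ is a standard Gaussian. So (3.1) and the Cauchy–Schwarz inequality give $G_L(0)=\mu(F)+O(e^{-n})$.

Put $A=e^{5\sigma L+\rho}$. By induction on $j$, we build a circuit that applies the phase $e^{isG_j(x)}$, for any given $|s|\le n/A$. The real point $x$, with $\|x\|\le5\sigma(L-j)$, is a function of other registers, which serve only as controls. The circuit uses $j$ copies of the workspace and approximately returns each to $\psi_0$. Its error $e_j$ is uniform in $x$, so the same bound holds when $x$ is in superposition.

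For $j=0$, round $x$, query the oracle, apply the phase and uncompute. This takes two queries. The coordinates of $x$ are $O(n)$, and $F$ is $O(1)$-Lipschitz in $\|\cdot\|$ on the relevant ball. Hence a word length of $O(\log n)$ gives $e_0\le n^{-K'}$, for any fixed $K'$.

For $j\ge1$, the function $z\mapsto G_{j-1}(x+\sigma z)/A$ is holomorphic and bounded by one on $\|z\|<R$. Apply Lemma 10 to it with strength $sA$. The fixed unitaries of that lemma do not depend on $x$. Each phase that it requests has strength at most $n/A$ in $G_{j-1}$. It is evaluated at $x+\sigma X_0$ and is conditioned on $\|X_0\|\le5$. The circuit of level $j-1$ supplies such phases. Replacing them one at a time gives
$$e_j\le Ne_{j-1}+n^{-K'} .$$

At level $L$ we obtain $e^{is\mu(F)}$ with $2N^L$ queries and error $O(N^Ln^{-K'})$. Repetition handles every $|s|=O(1/\epsilon)$ with $O((1+|s|/n)N^L)$ queries. The total error is $o(1)$ if $K'=K+1$.

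We finish with Kitaev's phase estimation procedure [15]. Note that $|\mu(F)|\le\mathrm E\,e^{\|g\|}\le3$. For $s=2^j/4$, with $j=0,\dots,\lceil\log_2(4/\epsilon)\rceil$, use $O(\log n)$ Hadamard tests to estimate $e^{is\mu(F)}$ within a small constant. All these estimates are accurate with probability at least $2/3$. The first locates $\mu(F)$ without ambiguity, and each later one halves the uncertainty. Summing the costs proves the theorem. $\square$

## 7. Lower Bounds

We use two results from communication complexity. The inner product modulo two of $N$-bit strings requires $\Omega(N)$ qubits of communication at bounded error, even with shared entanglement [10]. For $u,v\in\{\pm1\}^N$, deciding whether $u^Tv\ge\sqrt N$ or $u^Tv\le-\sqrt N$ requires $\Omega(N)$ classical bits, even with shared randomness [5].

**Theorem 12.** *Fix $\rho,K>0$ and consider the Euclidean case. Let $n$ be sufficiently large, $n^{-K}\le\epsilon\le1/2$, and $b\ge\log_2n$. With oracles of word length $b$, every quantum $\epsilon$-approximator makes $\Omega(1/(bn\epsilon))$ queries, and every classical one makes $\Omega(1/(bn\epsilon^2))$.*

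*Proof.* At least one query is needed, since the constants $\pm1$ are admissible. We may therefore assume that $\epsilon$ is small.

Let $k=\lceil2K\rceil$. Let $\mathcal I$ be the set of pairs $(j,S)$ with $j\in[n]$, $S\subset[n]$ and $|S|=k$. For large $n$ we have $|\mathcal I|\ge n^{2K}$. Given signs $\chi\in\{\pm1\}^{\mathcal I}$, define a polynomial map $p_\chi$ into $\mathbb R^n$ by
$$p_\chi(x)_j=|\mathcal I|^{-1/2}\sum_S\chi_{j,S}\prod_{l\in S}x_l .$$

Suppose that $\chi$ is uniformly random. List each $S$ in increasing order, and regard $\chi$ as a $(k+1)$-linear form. Its value at fixed unit vectors is sub-Gaussian with variance proxy at most one. A union bound over nets of total size $e^{O_k(n)}$ shows that its norm is $O_k(\sqrt n)$, except with probability $e^{-n}$. In that event $|p_\chi(z)|=O_k(\|z\|^k)$ on all of $\mathbb C^n$.

Alice and Bob hold $u,v\in\{\pm1\}^N$, where $N\le|\mathcal I|$. Each repeats every entry $\lfloor|\mathcal I|/N\rfloor$ times and pads with ones. Both then multiply entrywise by the same shared random signs. This gives vectors $\chi$ and $\chi'$, each of which is uniform. For a small constant $c=c(k)\le1$, the function
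$$F(x)=c\,p_\chi(x)^Tp_{\chi'}(x)$$
is admissible with probability $1-o(1)$.

The multilinear monomials are orthonormal, so $\mu(F)=c\,\chi^T\chi'/|\mathcal I|$. This is a known affine function of $u^Tv$ with slope at least $c/(2N)$. An $\epsilon$-approximator thus determines $u^Tv$ within $2N\epsilon/c$.

Alice runs the approximator. To answer a query, she sends $x$ to Bob, who returns it together with $p_{\chi'}(x)$, written with $O_k(b)$ bits per entry. Alice then computes a valid oracle value. In the quantum case, a second round trip erases Bob's vector. Each query costs $O_k(nb)$ bits or qubits.

For the quantum bound take $N=\lfloor c/(5\epsilon)\rfloor$. Rounding gives $u^Tv$ exactly. With Bob's Hamming weight, which takes $O(\log n)$ more bits, this determines the inner product modulo two of the underlying bit strings.

For the classical bound take $N=\lfloor(c/(4\epsilon))^2\rfloor$, so that the error in $u^Tv$ is at most $\sqrt N/2$. In both cases the number of queries is $\Omega(N/(nb))$. $\square$

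## 8. Beyond Gaussians: Normalizing Constants

Theorem 11 applies to the output of a sampler that depends analytically on its Gaussian inputs. We use this to estimate $Z=\int_{\mathbb R^n}e^{-V(x)}dx$. For quadratic $V$, this amounts to estimating a determinant.

Our sampler is ideal Hamiltonian Monte Carlo, whose contraction on real space is well known [6]. We integrate its trajectories by collocation, as in [17]. The oracle now returns $V$ and $\nabla V$, with the conventions of Definition 3.

**Theorem 13.** *Fix $\rho,K>0$ and $\kappa\ge1$. Let $n$ be sufficiently large and $n^{-K}\le\epsilon\le1/2$. Suppose that*

- *$V$ is holomorphic on $\{|\mathrm{Im}\,z|<\rho\sqrt n\}$, with $\|\nabla^2V\|_{\rm op}\le\kappa$ there;*
- *on $\mathbb R^n$, $V$ is real and $\nabla^2V\succeq I$;*
- *$V(0)=0$ and $\nabla V(0)=0$.*

*Then a quantum algorithm estimates $Z$ to relative error $\epsilon$, with probability at least $2/3$, using $O(\epsilon^{-1}\log^Cn)$ queries of word length $O(\log n)$. Here $C=C(\rho,\kappa)$.*

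*If $\kappa\ge3$, classical algorithms need $\Omega(n)$ queries for $\epsilon=1/2$, even with exact oracles.*

*Proof.* Rescale by setting
$$U(z)=V(\sqrt n\,z)/n-z^Tz/2,\qquad V_\beta(z)=z^Tz/2+\beta U(z).$$
For $\beta\in[0,1]$, let $\pi_\beta$ have density proportional to $e^{-nV_\beta}$. Differentiation in $\beta$ gives

$$\ln Z=\frac n2\ln(2\pi)-n\int_0^1\mathrm E_{\pi_\beta}U\,d\beta. \tag{8.1}$$

*The sampler.* Let $T_\beta(x,p)$ be the value at time $\tau$ of the solution of $z''=-\nabla V_\beta(z)$ with $z(0)=x$ and $z'(0)=p$. When $p\sim N(0,I/n)$ is drawn independently, this map preserves $\pi_\beta$. Put $x_0=0$ and
$$x_j=T_\beta(x_{j-1},p_j),\qquad p_j=g_j/\sqrt n,\qquad j=1,\dots,\ell,$$
where the $g_j$ are independent standard Gaussian vectors.

By Cauchy's estimate there is a constant $a>0$ with the following property. If $|\mathrm{Im}\,z|\le a$ and $\beta$ is within $a$ of $[0,1]$, then $\nabla^2V_\beta(z)$ is within $1/4$ of a real symmetric matrix with spectrum in $[1,\kappa]$. Along trajectories in this region, the variational equation gives
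$$\frac{\partial z(s)}{\partial x}=I-\int_0^s(s-u)\nabla^2V_\beta(z(u))\,du+O(\kappa^2s^4).$$
For a small constant $\tau$ and all $s\le\tau$, this and the other two variational equations yield

$$\Big\|\frac{\partial z(s)}{\partial x}\Big\|_{\rm op}\le1-\frac{s^2}4,\qquad\Big\|\frac{\partial z(s)}{\partial p}\Big\|_{\rm op}\le2s,\qquad\Big|\frac{\partial z(s)}{\partial\beta}\Big|=O(|x|+|p|). \tag{8.2}$$

For real data, (8.2) gives $|x_j|\le(8/\tau)\max_l|p_l|$. Couple the chain to one started from $\pi_\beta$, using the same momenta. Their distance contracts by a factor $1-\tau^2/4$ at each step, and $\mathrm E_{\pi_\beta}|x|^2\le1$. So some $\ell=O(\log n)$ ensures that
$$|\mathrm E\,U(x_\ell)-\mathrm E_{\pi_\beta}U|\le n^{-K-2}\qquad\text{for all }\beta\in[0,1].$$

*Analyticity.* Move the real data $(p_j,\beta)$ along a segment to complex data $(p_j',\beta')$ satisfying
$$\max_j|p_j'-p_j|+(1+\max_j|p_j|)\,|\beta'-\beta|\le a_1 .$$
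As long as (8.2) applies, the displacements $\Delta_j$ of the iterates satisfy $\Delta_j\le(1-\tau^2/4)\Delta_{j-1}+O(a_1)$. Every point of every trajectory thus moves by $O(a_1/\tau^2)$. For a small constant $a_1$ this is less than $a/2$. By continuity, the trajectories never leave the region where (8.2) applies.

Hence $U(x_\ell)$ is holomorphic in these data, and its modulus is $O(1+\max_j|p_j|^2)$. None of the constants depends on $\ell$ or $n$.

*Reduction to a Gaussian mean.* On $(\mathbb R^n)^\ell$ use the norm $\|g\|=\max_j|g_j|/(2\sqrt n)$, which is $n$-regular for large $n$. The function
$$\beta\mapsto\mathrm E\big[U(x_\ell)1_{\|g\|\le5}\big]$$
is holomorphic and bounded on a fixed neighborhood of $[0,1]$. Gauss–Legendre quadrature with $O(\log n)$ nodes integrates it within $n^{-K-2}$. For real $\beta\in[0,1]$, removing the indicator changes it by $O(e^{-n})$.

Let $F(g)$ be this quadrature rule applied to $\beta\mapsto U(x_\ell)$. Its weights are positive and sum to one, so a constant multiple of $F$ is $(a_1/2)$-admissible. Moreover, $\mu(F)$ is within $O(n^{-K-2})$ of the integral in (8.1). Apply Theorem 11 with error a small multiple of $\epsilon/n$. It uses $\epsilon^{-1}\log^{O(1)}n$ evaluations of $F$.

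*Evaluating $F$.* We need values of $F$ to accuracy $n^{-O(1)}$ at real points with $\|g\|=O(1)$. Write the equation of motion as $y'=v(y)$. The trajectories are bounded, and $v$ is holomorphic and bounded within a fixed distance of them. Each solution is therefore holomorphic and bounded on time discs of fixed radius.

Use time steps of length at most $1/\log n$. Let $\Pi$ denote interpolation at $r=O(\log n)$ Chebyshev nodes of a step. Its norm is $O(\log r)$, also on vector-valued functions. Since $v$ is Lipschitz on real space, the map $y\mapsto y(0)+\int\Pi v(y)$ contracts the supremum norm by a factor of at most $1/2$. The true solution is a fixed point up to an error of $O(2^{-r})$.

Thus $O(\log n)$ iterations achieve any prescribed inverse-polynomial local error, given words of sufficient length $O(\log n)$. The exact flow magnifies local errors by at most $e^{O(\ell)}=n^{O(1)}$. Each evaluation of $F$ therefore takes $\log^{O(1)}n$ queries, and it can be run reversibly. This proves the upper bound.

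*The classical bound.* Let $W$ be a symmetric Gaussian matrix whose independent entries have variance $1/n$ off the diagonal and $2/n$ on it. Take $V(x)=x^TA_sx/2$, where
$$A_s=(2+s)I+W/4,\qquad s\in\{0,100/n\}.$$
With probability $1-o(1)$ the spectrum of $A_s$ lies in $[1,3]$.

Let $f$ be the logarithm on $[1,3]$, extended by constants. The Poincaré inequality gives $\mathrm{Var}(\mathrm{trace}f(A_s))\le1/8$, and the two means differ by at least $30$ for large $n$. An estimate of $Z=(2\pi)^{n/2}\det(A_s)^{-1/2}$ therefore identifies $s$ with constant advantage.

A query reveals only $A_sx$, and we may assume that the queries are orthonormal. By orthogonal invariance, each reveals one fresh diagonal entry, distributed as $N(2+s,1/(8n))$, and fresh off-diagonal entries whose law does not depend on $s$. Each query adds $O(1/n)$ to the relative entropy between the two transcripts. By Pinsker's inequality, $\Omega(n)$ queries are needed. $\square$

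## 9. Conclusions

For integrands that are admissible in a Euclidean tube, at inverse-polynomial accuracy and polylogarithmic word length, the query cost of a Gaussian mean is now known up to logarithmic factors. It is $1+1/(n\epsilon^2)$ classically and $1+1/(n\epsilon)$ quantumly. The variance predicts the first of these, but the usual square-root rule overestimates the second by a factor of up to $\sqrt n$.

The estimator is not practical as it stands. The powers of $\log n$ are large and grow as the tube narrows, and we have not bounded the number of gates between queries.

The width of the tube enters through Lemma 7, where each derivative must gain a factor $n^{-1/2}$. We do not know whether a speedup beyond the quadratic one survives when only a bound on the real Hessian is assumed.

## References

[1] A. Abdesselam and V. Rivasseau. Trees, forests and jungles: a botanical garden for cluster expansions. In *Constructive Physics*, Lecture Notes in Physics 446, Springer, 1995.

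[2] B. Augustino, S. Chakrabarti, E. Fontana, D. Herman, J. L. Kim, G. Ozgul, and N. Voronova. Near-optimal quantum lower bounds for convex optimization via Fourier rank. arXiv:2609.09035, 2026.

[3] H. Avron and S. Toledo. Randomized algorithms for estimating the trace of an implicit symmetric positive semi-definite matrix. *J. ACM*, 58(2), 2011.

[4] D. C. Brydges and T. Kennedy. Mayer expansions and the Hamilton–Jacobi equation. *J. Stat. Phys.*, 48, 1987.

[5] A. Chakrabarti and O. Regev. An optimal lower bound on the communication complexity of Gap-Hamming-Distance. *SIAM J. Comput.*, 41(5), 2012.

[6] Z. Chen and S. S. Vempala. Optimal convergence rate of Hamiltonian Monte Carlo for strongly logconcave distributions. In *RANDOM*, 2019.

[7] A. M. Childs. Quantum lower bounds for convex optimization and real matrix-vector query problems. arXiv:2609.05679, 2026.

[8] A. M. Childs, S.-H. Hung, and T. Li. Quantum query complexity with matrix-vector products. arXiv:2102.11349, 2021.

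[9] A. M. Childs, T. Li, J.-P. Liu, C. Wang, and R. Zhang. Quantum algorithms for sampling log-concave distributions and estimating normalizing constants. In *NeurIPS*, 2022.

[10] R. Cleve, W. van Dam, M. Nielsen, and A. Tapp. Quantum entanglement and the communication complexity of the inner product function. In *Quantum Computing and Quantum Communications*, LNCS 1509, 1999.

[11] R. Ge, H. Lee, and J. Lu. Estimating normalizing constants for log-concave distributions: algorithms and lower bounds. In *STOC*, 2020.

[12] M. Gell-Mann and F. Low. Bound states in quantum field theory. *Phys. Rev.*, 84, 1951.

[13] S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

[14] S. P. Jordan. Fast quantum algorithm for numerical gradient estimation. *Phys. Rev. Lett.*, 95, 2005.

[15] A. Yu. Kitaev. Quantum measurements and the Abelian stabilizer problem. arXiv:quant-ph/9511026, 1995.

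[16] R. Kothari and R. O'Donnell. Mean estimation when you have the source code; or, quantum Monte Carlo methods. In *SODA*, 2023.

[17] Y. T. Lee, Z. Song, and S. S. Vempala. Algorithmic theory of ODEs and sampling from well-conditioned logconcave densities. arXiv:1812.06243, 2018.

[18] R. A. Meyer, C. Musco, C. Musco, and D. P. Woodruff. Hutch++: optimal stochastic trace estimation. In *SOSA*, 2021.

[19] A. Montanaro. Quantum speedup of Monte Carlo methods. *Proc. R. Soc. A*, 471, 2015.

[20] A. Nayak and F. Wu. The quantum query complexity of approximating the median and related statistics. In *STOC*, 1999.

[21] E. Novak. Quantum complexity of integration. *J. Complexity*, 17, 2001.

[22] K. Wimmer, Y. Wu, and P. Zhang. Optimal query complexity for estimating the trace of a matrix. In *ICALP*, 2014.
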